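# Fast Semi-Supervised Clustering Algorithms Cannot Beat Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $n$ partially labeled items from $O(n)$ random pairwise comparisons, and ask how accurate a fast algorithm can be. Belief propagation is conjectured to be the best efficient method, even where it is not Bayes optimal. We prove two unconditional forms of this conjecture, for the labeled stochastic block model with constant average degree and any number of clusters. Both allow random access to the data and arbitrary update rules. First, an algorithm that prints the labels in order needs time $\times$ space $\Omega(n^2)$ to beat belief propagation, which itself needs only $O(n\log n)$. Second, a linear-time algorithm with a bounded number of rounds of adaptivity needs $\Omega(n\log n)$ bits, a constant fraction of the dataset. In particular, the time–space cost of beating chance from few labels jumps from nearly linear to at least quadratic exactly at the Kesten–Stigum threshold.

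## 1 Introduction

Consider $n$ items that belong to $q$ hidden clusters. We observe the similarities of about $\alpha n/2$ random pairs and the labels of a fraction $\eta$ of the items, and we wish to label the rest. Saade, Krzakala, Lelarge and Zdeborová [1] showed, for two clusters, that a linearized form of belief propagation (BP) achieves a small error in linear time and space.

It is natural to ask whether a different algorithm of comparable cost could do better. The cavity method predicts that no efficient algorithm improves on BP [2, 3]. In the symmetric two-cluster block model this holds because BP is Bayes optimal [4]. With more clusters there is a hard phase, in which exhaustive search beats BP [5, 6].

The evidence that this phase is hard concerns algorithms of a prescribed form. These include local rules of small radius [7], low-degree polynomials [8] and, in dense models, first-order methods [9] and polynomials [10, 11]. Wu et al. [12] treat local streaming rules and leave general memory-bounded algorithms aside. Memory lower bounds such as [13–15] allow arbitrary update rules, but they require the data to be read sequentially and do not identify the optimal accuracy. Whether such gaps can be proved unconditionally is asked in [16].

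In this paper we restrict resources and leave the form of the algorithm free. We address two questions. The first is whether an algorithm with small memory can beat BP by running much longer. We show that the product of its time and space must be quadratic. The second is whether a linear-time algorithm can beat BP by using more memory. We show that, with boundedly many rounds of adaptivity, it needs enough memory to store a constant fraction of the data.

The first proof uses the method of Borodin and Cook [17]. The classical way to bound what queries reveal about a sparse random graph is to show that they close no cycle, which stops at $\sqrt n$ queries [18]; see also the recent preprint [19] concerning this scale. We reach a linear number of queries by charging the closed cycles to a few independently revealed labels. The second proof groups the data by the times at which they are read, as in [20], and uses the pinning idea of [21, 22]. Its main ingredients are an induction showing that the posterior given the memory remains that of BP, and a proof that no small subgraph transmits information over long distances.

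## 2 Algorithms and guarantee

### 2.1 Algorithms

The data consist of a graph $G$ on $[n]$, a similarity $s_{ij}$ on each edge, and the labels $\sigma_i\in[q]$ of the items in a set $\mathcal L$. A *query* at item $i$ returns all pairs $(j,s_{ij})$ with $j\in\partial i$, together with $\sigma_i$ if $i\in\mathcal L$.

An algorithm with *time* $T$ and *space* $S$ keeps a state of $S$ bits and repeats the following $T$ times.

1. Query an item, chosen as a function of the state.
2. As a function of the state and the answer, update the state and append zero or more labels to a write-only output.

These functions are arbitrary. They may depend on $n$, the step number, the model parameters and a free random string. The output is read as $\hat\sigma_1,\dots,\hat\sigma_n$, and its *accuracy* is the fraction of items with $\hat\sigma_i=\sigma_i$. We assume $T\ge n$ and $S\ge\log_2n$. Since only queries are charged, the lower bounds apply to random access machines working on adjacency lists or on the adjacency matrix.

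An algorithm has $O(1)$ *rounds* if its steps split into a bounded number of intervals, and the sequence of items queried in each interval is determined by the state at its start. The sequence may depend on the data and may contain repetitions. The algorithms of [1] are of this type.

### 2.2 Model and guarantee

We use the labeled stochastic block model [23]. The labels are i.i.d. with a law $\pi$ of full support, and each is revealed independently with probability $\eta<1$. Given the labels, the pairs are independent, and $ij$ is an edge with similarity $s$ with probability
$$\frac\alpha n\,\psi_{\sigma_i\sigma_j}(s).$$
Here $s$ ranges over a finite set, $\psi_{ab}(s)=\psi_{ba}(s)>0$, and all clusters have the same average degree:
$$\sum_{b,s}\pi_b\,\psi_{ab}(s)=1\qquad\text{for every }a.\tag{1}$$
All parameters are fixed as $n\to\infty$. Taking $\psi_{ab}\in\{p_{\rm in},p_{\rm out}\}$ gives the model of [1] with discrete similarities. A single similarity value gives the usual block model.

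The local limit of the data is a tree $\mathcal T$ with root $o$. Each vertex has Poisson$(\alpha)$ children, and a child of a vertex with label $a$ has label $b$ and similarity $s$ with probability $\pi_b\psi_{ab}(s)$. Let $\pi^j$ be the point mass at $\sigma_j$ if $j$ is labeled, and $\pi$ otherwise. BP iterates
$$m_{j\to i}(b)\propto\pi^j_b\prod_{l\in\partial j\setminus i}h_{l\to j}(b),\qquad h_{j\to i}(a)=\sum_b\psi_{ab}(s_{ij})\,m_{j\to i}(b),\tag{2}$$
starting from $h\equiv1$. By martingale convergence the messages on $\mathcal T$ have limits $m^*,h^*$, and the accuracy of BP tends to
$$A(\eta)=\mathbb E\max_a\mathbb P(\sigma_o=a\mid\text{tree, similarities, revealed labels}).$$
This function is nondecreasing, so its right limit $A(\eta^+)$ equals $A(\eta)$ outside a countable set.

**Theorem 1.** *For every $\gamma>0$ there is $c>0$ such that any algorithm with $TS\le cn^2$ has accuracy at most $A(\eta^+)+\gamma$ with probability $1-o(1)$.*

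Conversely, expected accuracy $A(\eta)-\gamma$ is reached with $T=O(n)$ and $S=O(\log n)$. For each item in turn, run BP on a ball of large constant radius, and give up if the ball exceeds a large constant size. Thus, for example, time $n^{1.9}$ with polylogarithmic memory gives no more accuracy than linear time.

The proof, in section 3, also applies to local algorithms. For $\alpha>1$, no rule that sees a ball of radius $\log_\alpha n-\omega(1)$ exceeds $A(\eta^+)$, although such a ball can contain polynomially many cycles.

Theorem 1 says nothing once $S$ is a large multiple of $n$. The next theorem, proved in section 4, covers that regime.

**Theorem 2.** *Any algorithm with $T=O(n)$, $O(1)$ rounds and $S=o(n\log n)$ has expected accuracy at most $A(\eta^+)+o(1)$.*

The memory bound is sharp in the hard phase. With $O(n\log n)$ bits, one round stores all the data, and the Bayes estimator can then be printed.

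Two restrictions remain. Theorem 1 needs an output order fixed in advance, and we do not know how to remove the bound on rounds from Theorem 2. Neither theorem rules out general polynomial-time algorithms.

### 2.3 The Kesten–Stigum threshold

In the symmetric model, $\pi$ is uniform, $\psi_{aa}=p_{\rm in}$, and $\psi_{ab}=p_{\rm out}$ for $a\ne b$. Put
$$\tau=\frac\alpha q\sum_s\frac{(p_{\rm in}(s)-p_{\rm out}(s))^2}{p_{\rm in}(s)+(q-1)p_{\rm out}(s)}.$$
For $q=2$ this is the quantity $\tau(\alpha,w^*)$ of [1].

**Corollary 3.** *If $\tau>1$, there is $\gamma>0$ such that for every $\eta>0$, expected accuracy $1/q+\gamma$ is reached with $TS=O(n\log n)$. If $\tau<1$, there is $C$ such that for every $\eta$, algorithms with $TS=o(n^2)$, and those of Theorem 2, have expected accuracy at most $1/q+C\sqrt\eta+o(1)$.*

There are block models with $\tau<1$ in which exhaustive search beats chance without any labels [5, 6]. For these, the corollary is an unconditional separation between what the data contain and what fast algorithms can extract.

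## 3 Proof of Theorem 1

The theorem follows from a bound on a linear number of queries with unlimited memory.

**Proposition 4.** *Let $\eta<\eta'<1$. There are $\theta,c_0>0$ such that the following holds for large $n$. Suppose a procedure makes at most $\theta n$ adaptive queries and then guesses the labels of $k\le\theta n$ items fixed in advance. Then, for all $x$,*
$$\mathbb P(\text{at least }x\text{ guesses are right})\le\mathbb P\big({\rm Bin}(k,A(\eta'))\ge x\big)+e^{-c_0n}.$$

*Proof.* Fix $D\ge\alpha\max_{a,b}\sum_s\psi_{ab}(s)$. We generate the data in two stages. Each pair is a *candidate* with probability $\beta=D/n$, independently of the labels. A candidate $ij$ then receives similarity $s$ with probability $\alpha\psi_{\sigma_i\sigma_j}(s)/D$, and is otherwise *blank*. The procedure does not see blank pairs.

Choose $\epsilon>0$ with $(3+D)\epsilon\le\eta'-\eta$. Put $\beta'=8\beta/\epsilon$ and $N=\lceil(3+2D)\theta n\rceil$. Take $\theta$ so small that $2N<n$, $\theta n\beta'\le\epsilon$ and $2N\beta'\le1/2$.

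We stop the procedure if the queried items meet more than $2D\theta n$ candidates. By the Chernoff bound this has probability at most $e^{-c_0n}$.

Call items $1,\dots,N$ *roots*, and assume that the targets are the first $k$. An item is *seen* if it is a target, has been queried, or has appeared in an answer. Fewer than $N$ items are seen, and the unseen items are exchangeable given the answers. After renaming, we may therefore assume that every query is at a seen item or a root, and that no query is repeated. An item is *touched* if it is a root or forms a candidate with a queried item. At most $2N$ items are touched.

*A forest.* Take $N$ independent trees in which each vertex has Poisson$(D)$ ordinary children and Poisson$(\epsilon)$ spare children. All vertices get i.i.d. labels from $\pi$, each revealed with probability $\eta$. Each edge receives a similarity or is blank, by the rule above.

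Each vertex also carries a *flag*, which is on with probability $\epsilon$, and one *bell* for each step $u\le\theta n$, which is on with probability $\beta'$. Flags and bells are independent of everything else.

*Simulating the answers.* Every touched item is identified with a vertex of the forest, whose label it inherits. We start by identifying the roots. Suppose that $v$ is queried at step $u$. Its pairs with previously queried items are already determined, and we generate the others as follows.

(a) Suppose $z$ items are untouched. For large $n$, the law ${\rm Bin}(z,\beta)$ is stochastically dominated by Poisson$(D+\epsilon)$. Using a monotone coupling, keep a uniformly random set of ${\rm Bin}(z,\beta)$ children of $v$. Give them distinct, uniformly random untouched names.

(b) Let $W$ be the set of touched, unqueried items other than $v$. We need a subset that contains each element of $W$ independently with probability $\beta$. Let $B\subset W$ consist of the items whose $u$-th bell is on. If the flag of $v$ is on and $B\neq\emptyset$, select $B$ with probability
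$$\frac{\beta^{|B|}(1-\beta)^{|W|-|B|}}{\epsilon\,\beta'^{\,|B|}(1-\beta')^{|W|-|B|}}\le\frac{\epsilon/8}{\epsilon/2}<1.$$
In all other cases select $\emptyset$. Every nonempty set then has the required probability, and hence so does $\emptyset$. For each selected $w$, draw the outcome of the candidate $vw$ from the two labels.

The children of $v$, its flag and the $u$-th bells have not been used before. The labels of untouched items are independent of the past. The simulation therefore reproduces exactly the joint law of the answers and the root labels.

*What the simulation needs to know.* A vertex is *visible* if it is joined to its root by ordinary non-blank edges. A visible vertex is *exposed* if its flag or one of its bells is on, if it has a spare child, or if it has a blank child with some bell on. Let $Z$ consist of:

- the visible trees, with their similarities and revealed labels;
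- for each visible vertex, its flag and bells, its numbers of blank and spare children, and the bells of its blank children;
- for each exposed vertex, its label and everything in the subtrees of its blank and spare children.

Step (a) uses only counts and outcomes recorded in $Z$. Step (b) uses the label of $v$ only if its flag is on, and that of $w$ only if one of its bells is on, so these labels are in $Z$. A blank child of an unexposed vertex is never selected in (b), so it is never seen and never queried. The guesses are thus a function of $Z$ and of independent randomness.

The visible trees are independent copies of $\mathcal T$. By (1) and Poisson splitting, the number of ordinary blank children of a vertex is Poisson$(D-\alpha)$, independently of its label and of the visible tree. So vertices are exposed independently of each other and of the labeled visible tree, each with probability at most $(3+D)\epsilon$.

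At an unexposed vertex, the extra data in $Z$ are independent of the labels. At an exposed vertex, they depend on the visible tree only through that vertex's label. The posterior of a root given $Z$ is therefore its posterior in $\mathcal T$ with a labeling rate of at most $\eta'$.

Given $Z$, the root labels are independent, and their posteriors $\mu_1,\dots,\mu_k$ are i.i.d. The number of right guesses is dominated by a sum of Bernoulli variables with parameters $\max_a\mu_i(a)$. This sum is binomial with parameter at most $A(\eta')$. ∎

*Proof of Theorem 1.* Choose $\eta'>\eta$ with $A(\eta')\le A(\eta^+)+\gamma$, and fix the random string. Split the output into groups of $k=\lceil5S/\gamma^2\rceil$ consecutive labels. Since $S\le cn$, we have $k\le\theta n$ for small $c$.

Call a group *slow* if printing it spans more than $\theta n$ steps. There are at most $2T/(\theta n)$ slow groups. Together with a last incomplete group, they contain at most $2kT/(\theta n)+k\le\gamma n$ labels when $c$ is small.

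Every other group is printed within $\theta n$ steps from some configuration, meaning a state, a step number and an output position. There are at most $2^Sn^4\le2^{5S}$ choices of a group and a configuration. Each fixed choice defines a procedure as in Proposition 4. By Hoeffding's inequality, the probability that any of them gets more than $(A(\eta')+\gamma)k$ labels right is at most
$$2^{5S}\big(e^{-2\gamma^2k}+e^{-c_0n}\big)=o(1)$$
for small $c$. Outside this event the accuracy is at most $A(\eta^+)+3\gamma$. Rescaling $\gamma$ finishes the proof. ∎

## 4 Proof of Theorem 2

We first prove a property of small subgraphs, and then follow the posterior as the algorithm runs. Constants $C$ depend only on the model, and $\kappa=\max\psi/\min\psi$.

### 4.1 Small subgraphs

Given the data on $\mathcal T$, the labels form a Markov chain. The transition from a vertex $u$ to its neighbor $v$ is
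$$P(b\mid a)=\psi_{ab}(s_{uv})\,m^*_{v\to u}(b)\big/h^*_{v\to u}(a).$$
Any two rows of $P$ agree up to a factor $\kappa^2$.

For a path $\omega=(v_0,\dots,v_t)$ with similarities $s_1,\dots,s_t$, let $\Gamma=\psi(s_1)D_1\psi(s_2)\cdots D_{t-1}\psi(s_t)$. Here $D_l$ is diagonal, with entries $\pi^{v_l}_a\prod_{w\in\partial v_l\setminus\omega}h^*_{w\to v_l}(a)$. Put
$$\Delta(\omega)=\max_{a,a',b,b'}\log\frac{\Gamma_{ab}\Gamma_{a'b'}}{\Gamma_{ab'}\Gamma_{a'b}}.$$
This quantity is unchanged when $\omega$ is reversed. The rows of the $t$-step transition along $\omega$ are proportional to $\Gamma_{ab}\,m^*_{v_t\to v_{t-1}}(b)$, so they agree up to a factor $e^{\Delta(\omega)}$. By Birkhoff's theorem [24], a positive matrix strictly contracts the Hilbert projective metric. Hence $\Delta(\omega)$ is bounded, and tends to $0$ uniformly as $t\to\infty$.

The *width* of a channel $(\nu^a)_{a\in[q]}$ is $\max_{a,b}\int(\sqrt{d\nu^a}-\sqrt{d\nu^b})^2\le2$. The next lemma says that weak information is nearly additive, in the spirit of [25, 26].

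**Lemma 5.** *Take a subtree of height $t$ rooted at $j$. Observe each label $\sigma_v$ at depth $t$ through an independent channel of width $x_v$, and let $\Sigma=\sum_vx_v$. The channel from $\sigma_j$ to all the observations has width $x$ satisfying*
$$x\le p^t\,\Sigma,\qquad x\le C\sum_v\Delta(\omega_v)^2x_v+Ct\,\Sigma^2,\tag{3}$$
*where $\omega_v$ is the path from $j$ to $v$ and $p\in(0,1)$ is a constant.*

*Proof.* Squared Hellinger distance is subadditive over products and jointly convex. Two rows of a transition matrix are within total variation $1-\kappa^{-2}$. This gives the first bound.

For the second, fix two values of $\sigma_j$. For a family $O$ of observations, let $d(O)$ be the squared Hellinger distance between its two laws. Let $u$ have depth less than $t$. Let $O_1,\dots,O_k$ be the observations below its children, with widths $y_l$ as channels from the children's labels. We claim that
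$$d(O_1,\dots,O_k)\le\sum_ld(O_l)+C\Big(\sum_ly_l\Big)^2.\tag{4}$$

Let $L_l\in[\kappa^{-2},\kappa^2]^q$ be the vector of likelihood ratios of $O_l$ relative to $\sigma_u=1$. Under $\sigma_u=1$ these vectors are independent, have mean $\mathbf 1$, and satisfy $\mathbb E|L_l-\mathbf 1|^2\le Cy_l$. Let $\mu,\mu'$ be the two laws of $\sigma_u$, and put $\varphi(z)=(\sqrt{\langle\mu,z\rangle}-\sqrt{\langle\mu',z\rangle})^2$. With coordinatewise products $Y_l=L_1\cdots L_l$, we have $d(O_1,\dots,O_k)=\mathbb E\varphi(Y_k)$ and $d(O_l)=\mathbb E\varphi(L_l)$. Moreover,
$$\varphi(Y_k)-\sum_l\varphi(L_l)=\sum_{l<l'}\big[\varphi(Y_{l-1}L_lL_{l'})-\varphi(Y_{l-1}L_l)-\varphi(Y_{l-1}L_{l'})+\varphi(Y_{l-1})\big].$$
On $[\kappa^{-4},\kappa^4]^q$, the derivatives of $z\mapsto\varphi(Yz)$ up to order four are at most $C|Y|_1$. Expand each bracket to second order in both $L_l$ and $L_{l'}$. The linear terms have mean zero and $\mathbb E|Y_{l-1}|_1=q$, so the bracket has mean at most $Cy_ly_{l'}$. This proves (4).

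Applying (4) level by level, with the first bound, gives $d(\text{all})\le\sum_vd(O_v)+Ct\Sigma^2$. For a single observation with channel $(\nu^b)$, the two laws of $\sigma_v$ satisfy $\mu'_b=\mu_b(1+r_b)$ with $|r_b|\le C\Delta(\omega_v)$. Put $\bar\nu=\sum_b\mu_b\nu^b$. Bounding by the $\chi^2$ divergence and using Cauchy–Schwarz,
$$d(O_v)\le\int\frac{\big(\sum_b\mu_br_b(\nu^b-\bar\nu)\big)^2}{\bar\nu}\le4\|r\|_\infty^2\sum_b\mu_b\int\big(\sqrt{\nu^b}-\sqrt{\bar\nu}\big)^2\le C\Delta(\omega_v)^2x_v.\qquad∎$$

**Lemma 6.** *For almost every $\eta$, the quantity $\chi_t=\mathbb E\sum_\omega\Delta(\omega)^2$ tends to $0$, where the sum is over paths of length $t$ from $o$.*

*Proof.* The function $f(\eta)=\mathbb E|\mathbb P(\sigma_o=\cdot\mid\text{data})|^2$ is nondecreasing, so it has a finite derivative almost everywhere. Let $g_v$ be the mean squared change in the posterior of the root when $\sigma_v$ is also revealed. Raise the labeling rate on finitely many levels only, and keep the event that exactly one extra label is revealed. Fatou's lemma gives $f'(\eta)\ge\mathbb E\sum_vg_v$.

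Suppose that $o$ and $v$ are both unlabeled and have degree one. Their joint posterior is then proportional to $\pi_a\pi_b\Gamma_{ab}$, whose entries are comparable, so $g_v\ge\Delta(\omega_v)^2/C$. Along a given path, this event has probability $(1-\eta)^2e^{-2\alpha}$ and is independent of $\Gamma$. Hence $\sum_t\chi_t<\infty$. ∎

An algorithm for rate $\eta$ can be run at any larger rate by ignoring labels at random. It therefore suffices to prove the bound $A(\eta)+o(1)$ for $\eta$ as in Lemma 6. We fix such an $\eta$.

Let $E$ be a random set of edges of $\mathcal T$ such that the tree with its data and $E$ is unimodular, that is, satisfies the mass transport principle [27]. Call $E$ *$\zeta$-sparse* if
$$\mathbb E\deg_F(o)\le(2+\zeta)\,\mathbb P(\deg_F(o)>0)\tag{5}$$
for every $F\subset E$ constructed equivariantly from the data, $E$ and independent coins.

For a directed edge $e=(j\to i)$ of $E$, *upstream* means on the side of $j$. Let $U_t(e)$ be the set of edges $t$ steps upstream through $E$, directed toward $e$. In the Markov chain above, consider the channel from $\sigma_j$ to the labels at the tails of $U_R(e)$. Its width decreases in $R$, to a limit $x_e$.

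**Proposition 7.** *There is $\zeta>0$ such that, if $E$ is $\zeta$-sparse, then almost surely $x_e=0$ for all $e$.*

*Proof.* With $C$ from (3), put $w(\omega)=2C\Delta(\omega)^2+Ct/M$. Choose $t$, and then $M\ge1$, so large that $w\le1$ and $\mathbb E\sum_\omega w(\omega)\le\pi_{\min}/2$. Declare each undirected path of length $t$ *open* with probability $w(\omega)$, independently.

*Long paths are not mostly open.* Call a path of length $\ell$ *good* if all but $\epsilon\ell$ of its edges are covered by edge-disjoint open subpaths. Along a path from $o$, the labels form a Markov chain, and the side trees are independent given the labels. Conditioning on the first label of a subpath costs a factor of at most $1/\pi_{\min}$. Summing over the uncovered positions, the expected number of good paths from $o$ is at most
$$\max(\alpha,1)^{\epsilon\ell}\;2^{-(1-\epsilon)\ell/t}\sum_{j\le\epsilon\ell}\binom\ell j.\tag{6}$$
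Fix $\epsilon>0$ so that this tends to $0$ as $\ell\to\infty$.

*Information forces active edges.* Choose $L>t$ with $p^{t-L}\ge64M$. Let $\mathcal A_0$ contain all directed edges of $E$. Put $e$ in $\mathcal A_{k+1}$ if either

1. some $f\in U_t(e)\cap\mathcal A_k$ has its tail joined to the tail of $e$ by an open path, or
2. $U_L(e)$ contains two elements of $\mathcal A_k$.

These sets decrease. We call the edges in their intersection *active*. Let $g(x)=\min(Mx,1/2)$. We show by induction that $\mathbb P(e\in\mathcal A_k)\ge g(x_e)$, given the data and $E$. The case $k=0$ is clear. Let $\Sigma=\sum_{f\in U_t(e)}x_f$, and note that the events attached to different branches are independent.

If $\Sigma\le1/(2M)$, then $g(x_f)=Mx_f$, and (3) gives $\sum_fw(\omega_f)x_f\ge2x_e$. So rule 1 applies with probability at least $1-e^{-2Mx_e}\ge g(x_e)$.

If $\Sigma>1/(2M)$, the first bound of (3) gives $\sum_{f\in U_L(e)}x_f\ge32$. Since $g(x)\ge x/4$, the mean of $|U_L(e)\cap\mathcal A_k|$ is at least $8$. By Chebyshev's inequality, rule 2 applies with probability at least $1/2$.

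It remains to show that there are no active edges.

*Active edges contradict sparsity.* For each active edge, choose at random a rule that it satisfies and active witnesses for it. By (6), no infinite chain of witnesses uses only rule 1. So if active edges exist, some use rule 2.

For each edge using rule 2, take the path joining the tails of its two witnesses. Extend it at both ends along all chains of witnesses. Let $F$ be the union of the resulting bi-infinite paths. Then $F$ has no leaves, and each rule 2 piece of a chain contains a vertex of $F$-degree at least three.

Consider a path in $F$ whose interior vertices have $F$-degree two. It lies in one of the bi-infinite paths. Apart from the central piece and the pieces that contain its endpoints, it consists of open subpaths. At most $8L$ of its edges are left uncovered.

Suppose that $F$ is nonempty with positive probability, and bias the law by $\deg_F(o)$. By unimodularity, the non-backtracking random walk on $F$ is then stationary. By (5), its probability of being at a vertex of degree at least three is at most
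$$3\,\mathbb E(\deg_F(o)-2)_+\big/\mathbb E\deg_F(o)\le3\zeta/2.$$
With probability at least $1/2$, its first $\ell$ steps therefore meet at most $3\zeta\ell$ such vertices. They then leave at most $8L(3\zeta\ell+1)$ edges uncovered.

Take $\zeta=\epsilon/(48L)$. For every large $\ell$, a good path from $o$ exists with biased probability at least $1/2$. The biased law is absolutely continuous with respect to the original one, so this contradicts (6). ∎

We now choose $\theta>0$ such that, with high probability, every set of $k\le2\theta n$ items spans at most $(1+\zeta/2)k$ edges of $G$. This is possible because the expected number of violating sets of size $k$ is at most $(C(k/n)^{\zeta/2})^k$.

Every local limit of edge sets of size at most $\theta n$, however they are chosen, is then $\zeta$-sparse. Indeed, (5) holds for rules $F$ of bounded radius, by applying them in $G$, and extends to all rules by approximation.

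### 4.2 Transcripts

Let $X$ record the outcomes of all pairs, edges and non-edges, and let $X_E$ be its restriction to a set $E$ of pairs. All conditioning implicitly includes the revealed labels and all auxiliary coins. The item $i$ is uniform among the unlabeled items, and $\approx$ means that the difference tends to $0$ in probability.

We will use the following *locality principle*. Suppose a property of $(\sigma,X,i)$ holds with high probability, and fix $R$. Then with high probability it holds for all $(\sigma',X,j)$ such that $j$ is an unlabeled item within distance $R$ of $i$, and $\sigma'$ differs from $\sigma$ only on such items. To see this, note that ball sizes are tight. On balls of bounded size, these changes are boundedly many-to-one and alter probabilities by bounded factors.

A *transcript* $\Pi$ is a function of the data that lies, with high probability, in a fixed set of size $e^{o(n\log n)}$. Our transcripts will specify *public messages* $h_{j\to i}$, bounded above and below. Each is determined by $\Pi$ and the edge, and the product of all messages into an item is determined by $\Pi$ alone. For a set $B$ of pairs and $c\in[q]$, define
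$$L_{B,i}=\prod_{j\in\partial i:\,ij\in B}\frac{\psi_{c\sigma_j}(s_{ij})}{\psi_{\sigma_i\sigma_j}(s_{ij})},\qquad H_{B,i}=\prod_{j\in\partial i:\,ij\in B}\frac{h_{j\to i}(c)}{h_{j\to i}(\sigma_i)}.$$
These variables and their inverses are at most $C^{\deg i}$, so all their moments are bounded.

For sets of pairs determined by $\Pi$, we use three properties, each required for all $c$.

- $B$ is *settled* if $\mathbb E[L_{B,i}\mid\sigma,\Pi,X_{B^c}]\approx H_{B,i}$.
- $E$ is *Gibbs* if $\mathbb E[L_{E^c,i}\mid\sigma,\Pi,X_E]\approx H_{E^c,i}$, that is, if $E^c$ is settled.
- $E$ *screens* if $\tilde h^R_{j\to i}-h_{j\to i}\to0$ in probability for all edges $ij\in E$ at $i$, as $n\to\infty$ and then $R\to\infty$. Here $\tilde h^R$ is computed by (2) on the upstream tree in $E$, with the true labels imposed at depth $R$ and the public messages on edges outside $E$.

A disjoint union of boundedly many settled sets is settled. Indeed, we may replace the factors $L_{B,i}$ by $H_{B,i}$ one at a time, because the other factors are functions of $(\sigma,\Pi,X_{B^c})$.

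Write $\sigma^{i\to c}$ for $\sigma$ with the label of $i$ changed to $c$. By (1), non-edges contribute a factor $1+o(1)$ to the likelihood ratio of this change. So Bayes' rule gives
$$\frac{\mathbb P(\sigma^{i\to c}\mid\Pi,X_E)}{\mathbb P(\sigma\mid\Pi,X_E)}\approx\frac{\pi_c}{\pi_{\sigma_i}}\,L_{E,i}\;\mathbb E[L_{E^c,i}\mid\sigma,\Pi,X_E].$$
Let $E$ be Gibbs, and let $\mathcal C$ be a set of unlabeled items within bounded distance of $i$, determined by $(\Pi,X_E,i)$. Change its labels one at a time and use locality. The law of $\sigma_{\mathcal C}$ given $(\Pi,X_E,\sigma_{\mathcal C^c})$ is then, up to a total variation error tending to $0$ in probability, proportional to
$$\prod_{j\in\mathcal C}\Big(\pi_{\sigma_j}\prod_{l\in\partial j:\,jl\notin E}h_{l\to j}(\sigma_j)\Big)\prod_{\text{edges }jl\in E\text{ meeting }\mathcal C}\psi_{\sigma_j\sigma_l}(s_{jl}).\tag{7}$$

The next lemma is where the memory bound enters.

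**Lemma 8.** *Let $B\subset E$ be determined by $\Pi$, and suppose that $E$ is Gibbs and screens. Suppose also that the set of values of $X_B$ compatible with $(\Pi,X_{B^c})$ depends only on $(\Pi,X_{E\setminus B})$. Then $B$ is settled.*

*Proof. Pinning.* Draw uniform unlabeled items $j_1,j_2,\dots$ and a uniform integer $0\le u<\sqrt n$. Let $\mathcal F_u$ consist of $\Pi$, $X_{B^c}$ and the $B$-edges at $j_1,\dots,j_u$. Put
$$D_i(\sigma)=\mathbb E[L_{B,i}\mid\sigma,\mathcal F_u]-H_{B,i}.$$
Since $H_{B,i}$ is a function of $(\sigma_i,\Pi,X_{B^c})$, it suffices to show that $D_i\approx0$.

Changing $\sigma_j$ to $b$ reweights the conditional law of $X_B$ by a likelihood ratio $\Lambda_j$. This ratio depends on $X_B$ only through the edges at $j$, and both it and its inverse have bounded moments.

The process $\mathbb E[L_{B,i}\mid\sigma,\mathcal F_u]$ is a martingale in $u$, bounded in $L^2$. Its increment at the random index $u$ therefore has second moment $O(n^{-1/2})$. For $j=j_{u+1}$, the ratio $\Lambda_j$ is determined by $(\sigma,\mathcal F_{u+1})$. Cauchy–Schwarz gives, for a uniform $j$,
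$$\mathbb E\,\big|{\rm Cov}(L_{B,i},\Lambda_j\mid\sigma,\mathcal F_u)\big|=O(n^{-1/4}).$$
For $j\ne i$, the change alters $L_{B,i}$ itself only if $ij$ is an edge. So $D_i(\sigma^{j\to b})-D_i(\sigma)$ is a fraction whose numerator has mean absolute value $O(n^{-1/4})$, and whose denominator is $\mathbb E[\Lambda_j\mid\sigma,\mathcal F_u]$.

Call $(i,j)$ *bad* if this difference exceeds $n^{-1/8}$ in absolute value for some $b$. By Markov's inequality, a uniform pair is bad with probability $O(n^{-1/16})$. With high probability there are at most $n^{2-1/17}$ bad pairs.

*Bad pairs are rarely close.* Fix $R$. A *bad path* has length at most $R$, starts with an edge of $B$, and joins a bad pair. Fix $\sigma$, the coins, and a value of the transcript and the pinned edges. These determine $B$, and together with $X_{B^c}$ they determine the bad pairs.

Under the law of $X$ given $\sigma$ alone, the pairs of $B$ are independent of each other and of $X_{B^c}$. Suppose that $X_{B^c}$ has degrees at most $\log n$ and gives at most $n^{2-1/17}$ bad pairs. Counting each path backward from its far end, the expected number of bad paths is
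$$\mu\le n^{2-1/17}\cdot R\,(C+\log n)^R\cdot C/n\le n^{1-1/18}.$$
For fixed $\gamma>0$, the probability that there are $k=\lceil\gamma n\rceil$ vertex-disjoint bad paths is at most $\mu^k/k!=e^{-\Omega(n\log n)}$. This survives a union bound over the $e^{o(n\log n)}$ values of the transcript and the pins.

So with high probability, all bad paths meet one set of at most $(R+1)\gamma n$ items. Since $\gamma$ is arbitrary and ball sizes are tight, with high probability no bad path starts at $i$.

*Resampling.* Let $\mathcal C$ be the set of unlabeled items reached from $i$ by paths in $E$ of length at most $R$ that start with an edge of $B$. Let $\sigma^\circ$ be $\sigma$ with the labels in $\mathcal C$ reset to $1$. By the previous step and locality, $D_i(\sigma)\approx D_i(\sigma^\circ)$. By the compatibility assumption, $D_i(\sigma^\circ)$ is a function of $\mathcal G=(\Pi,X_E,\sigma_{\mathcal C^c})$. Therefore
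$$\mathbb E[D_i\tanh D_i]=\mathbb E\big[(L_{B,i}-H_{B,i})\tanh D_i(\sigma)\big]\le\mathbb E\,\big|\mathbb E[L_{B,i}\mid\mathcal G]-H_{B,i}\big|+o(1).$$
The ball around $i$ is a tree with high probability. By (7), $\mathbb E[L_{B,i}\mid\mathcal G]$ is then approximately $H_{B,i}$ with $\tilde h^R$ in place of $h$. Since $E$ screens, letting $R\to\infty$ gives $D_i\approx0$. ∎

### 4.3 Following the algorithm

Assign each pair at random to one of $K>\alpha$ *blocks*. Choose $K$ large and $\theta_0$ small so that, with high probability, a block has at most $\theta n/2$ edges and any $4\theta_0n$ items meet at most $\theta n/2$ edges. Each block is a subcritical graph.

*Publishing the BP messages.* We begin the transcript with a run of BP. Start with $h\equiv1$ and visit the blocks cyclically. On visiting a block, solve (2) on each of its tree components, using the current public messages from the other blocks. Round the new messages to precision $1/\log n$.

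At each item, publish the list of its incoming messages in the block, each tagged with the neighbor's name modulo $\lceil\log n\rceil$. Publish constant messages on components with a cycle, and on edges whose tags coincide. This affects a vanishing fraction of the edges. A visit costs $O(n\log\log n)$ bits.

After each visit, every block is settled. Initially this follows from (1). A visit to a block $E$ leaves the other blocks settled, because what it publishes is a function of the old transcript and $X_E$. Hence $E$ is Gibbs. It screens, because its component sizes are tight and its messages have just been recomputed. Lemma 8 with $B=E$ shows that it is settled.

After $t$ sweeps, a typical message is, up to $o(1)$, the exact message of a subtree containing $t-1$ full levels. Let the number of sweeps tend to infinity slowly enough. We obtain a transcript $\Pi_0$ for which all blocks are settled and the public messages converge locally to $h^*$. It also determines all degrees.

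*Segments and atoms.* Choose a constant $\delta\le\theta_0$ with $T\delta\le\theta_0^2n$. Cut each round into segments of at most $\delta n$ queries, giving $r=O(1)$ segments in all. Let $V_u$ be the set of items queried in segment $u$. Let $\Pi_u$ consist of $\Pi_0$ together with the final states and outputs of the first $u$ segments. This is a transcript, and by the definition of rounds it determines $V_{u+1}$.

The *pattern* of an item at time $u$ is the set of $w\le u$ for which it belongs to $V_w$. The item is *heavy* if its pattern has more than $\theta_0/\delta$ elements, and *light* otherwise. At most $\theta_0n$ items are heavy. An *atom* is the set of pairs in one block whose endpoints have two given light patterns. There are boundedly many atoms.

The *BP law* of a ball is the law of its labels obtained from the priors, the edges inside it, and the public messages on the edges leaving it. We prove the following for $u=0,\dots,r$. Sets determined by $\Pi_u$ may also depend on fresh coins.

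- $(\mathrm a_u)$ Every subset of an atom that is determined by $\Pi_u$ is settled.
- $(\mathrm b_u)$ For each $R$, the law of the labels in the radius-$R$ ball around $i$, given $\Pi_u$ and that ball, is $\approx$ its BP law.

These statements have two consequences for a set $E$ determined by $\Pi_u$. If $E$ contains all pairs that meet a heavy item, then $(\mathrm a_u)$ shows that $E$ is Gibbs.

If $E$ has at most $\theta n$ edges, then $(\mathrm b_u)$ shows that it screens. To see this, take a subsequential local limit. By $(\mathrm b_u)$, the labels given the data and $E$ follow the Markov chain of section 4.1. The set $E$ is $\zeta$-sparse, so Proposition 7 gives $x_e=0$. The likelihood ratios of the labels at depth $R$ then tend to $1$ in probability, which gives $\tilde h^R\to h^*$.

*Proof of $(\mathrm a_{u+1})$.* Consider an atom at time $u+1$, with patterns $P$ and $P'$. Let $E$ consist of its block and of all pairs that meet
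$$V_{u+1}\ \cup\ \{\text{items heavy at time }u\}\ \cup\bigcup_{w\in P\cup P'}V_w.$$
This set has at most $4\theta_0n$ items and is determined by $\Pi_u$. So $E$ is Gibbs and screens. Since $\Pi_{u+1}$ is a function of $(\Pi_u,X_E)$, the set $E$ remains Gibbs for $\Pi_{u+1}$.

The event that $\Pi_{u+1}$ takes a given value is an intersection of conditions, each involving only one block or only the pairs that meet one $V_w$. Those that involve the atom involve only pairs of $E$. Lemma 8 therefore applies to every subset of the atom determined by $\Pi_{u+1}$.

*Proof of $(\mathrm b_{u+1})$.* Let $E_0$ contain each pair independently with probability $1/K$, using fresh coins. Let $E$ consist of $E_0$ and the pairs that meet $V_{u+1}$ or an item heavy at time $u$. As before, $E$ screens and is Gibbs for $\Pi_{u+1}$.

Apply (7) to the ball of radius $R'$ in $E$, and let $R'\to\infty$. This shows that, given $(\Pi_{u+1},X_E)$, the labels on the radius-$R$ ball in $E$ approximately follow the BP law.

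Now let $\varphi$ be a bounded function of $\Pi_{u+1}$, the radius-$R$ ball in $G$ and its labels. Assume that $\varphi$ has mean zero under the BP law, and vanishes when the number $k$ of edges in the ball exceeds a constant. Since $E_0$ is independent of everything else,
$$\mathbb E\varphi=\mathbb E\big[\varphi\,K^k\,\mathbf 1\{\text{the ball lies in }E_0\}\big].$$
Degrees are public, so $(\Pi_{u+1},X_E)$ determines this event and, on it, the ball. Hence $\mathbb E\varphi\to0$, uniformly over such $\varphi$. This proves $(\mathrm b_{u+1})$.

*The case $u=0$.* For $(\mathrm a_0)$, apply Lemma 8 with $E$ a block. For $(\mathrm b_0)$, repeat the last argument with $E=E_0$. Both sets screen, because they are subcritical and the public messages converge locally to a solution of (2).

*Conclusion.* The output is a function of $\Pi_r$. By $(\mathrm b_r)$ with $R=0$, the posterior of $\sigma_i$ given $\Pi_r$ is approximately its BP belief. The expected accuracy is therefore at most $A(\eta)+o(1)$. ∎

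## 5 Proof of Corollary 3

It remains to locate $A(0^+)$, by arguments familiar from [1, 25, 26]. Put $\lambda=(p_{\rm in}-p_{\rm out})/(p_{\rm in}+(q-1)p_{\rm out})$, so that $\alpha\,\mathbb E\lambda(s)^2=\tau$. Given only the tree and its similarities, the labels form a Markov chain with transitions $\lambda(s)\mathbf 1\{a=b\}+(1-\lambda(s))/q$. Let $\lambda_v$ be the product of $\lambda$ along the path from $o$ to $v$.

Suppose that $\tau>1$, and let $\xi_a=e_a-\mathbf 1/q$, where $e_a$ is the $a$-th basis vector. Summing over the labeled vertices at depth $t$, the statistic $Y=(\eta\tau^t)^{-1}\sum_v\lambda_v\xi_{\sigma_v}$ satisfies
$$\mathbb E[Y\mid\sigma_o]=\xi_{\sigma_o},\qquad\mathbb E|Y|^2\le\sum_{j<t}\tau^{-j}+\frac1{\eta\tau^t}.$$
The second bound follows by grouping pairs of vertices by the depth of their common ancestor. As $t\to\infty$, the correlation of $Y$ with $\xi_{\sigma_o}$ stays bounded below, uniformly in $\eta>0$. The posterior is thus bounded away from uniform in mean square, and $A(0^+)>1/q$. The algorithm described after Theorem 1 gives the first claim.

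Suppose that $\tau<1$. Let $y_k$ be the width of the channel from $\sigma_o$ to the tree, its similarities and the revealed labels at depths less than $k$. Then $y_0=0$.

Condition on the first $t$ levels. A label at depth less than $t$ is revealed with probability at most $C_t\eta$. Otherwise Lemma 5 applies to the chain above, with $\Delta(\omega_v)\le C|\lambda_v|$. Averaging gives
$$y_{k+t}\le C\tau^ty_k+C_t(y_k^2+\eta).$$
Fix $t$ with $C\tau^t\le1/4$. For small $\eta$, induction gives $y_{jt}\le2C_t\eta$ for all $j$. Total variation is at most the square root of the width, so $A(\eta)\le1/q+C\sqrt\eta$. Theorems 1 and 2 give the second claim. ∎

## References

1. A. Saade, F. Krzakala, M. Lelarge, L. Zdeborová. Fast randomized semi-supervised clustering. arXiv:1605.06422.
2. A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
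3. P. Zhang, C. Moore, L. Zdeborová. Phase transitions in semisupervised clustering of sparse networks. *Phys. Rev. E*, 2014.
4. Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024.
5. E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
6. J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.
7. V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.
8. S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
9. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
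10. A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
11. D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
12. Y. Wu, M. Bateni, A. Linhares, F. Almeida, A. Montanari, A. Norouzi-Fard, J. Tardos. Streaming belief propagation for community detection. arXiv:2106.04805.
13. R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
14. S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
15. Y. Fei, D. Minzer, S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400.
16. V. Jain, F. Koehler, J. Liu, E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. arXiv:1905.10031.
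17. A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.
18. O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
19. M. Wan, L. Xu. The $\kappa\rho^2=1$ threshold: noise breaks the birthday scale. arXiv:2612.04105.
20. P. Beame, M. Saks, X. Sun, E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *J. ACM*, 2003.
21. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
22. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
23. S. Heimlicher, M. Lelarge, L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910.
24. G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.
25. S. Janson, E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.
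26. Y. Gu, Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.
27. D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
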